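# A Short Proof That Quadratic Programming with One Negative Eigenvalue Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pardalos and Vavasis proved in 1991 that it is NP-hard to minimize a concave quadratic function of rank one subject to linear constraints. We give a shorter proof, by a transformation from satisfiability. Their proof and its later simplifications replace products of variables by linear estimates and must then control the error. Here nothing is linearized: on a Klee–Minty cube, the sum of the products of opposite slacks is exactly a linear function minus one square. The same construction gives NP-hardness with integer data of absolute value at most 3, and a short proof of Matsui's theorem on minimizing a product of two positive linear functions.

**Key words.** Global optimization, quadratic programming, NP-hard, Klee–Minty cube, complementarity.

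## 1. Introduction

Convex quadratic programs can be solved in polynomial time [7], while concave ones are NP-hard [11]. Pardalos and Vavasis [10] showed that a single concave direction already causes the difficulty. They considered the problem

$$
\begin{aligned}
&\min\ \tfrac12\,\mathbf{x}^TQ\mathbf{x}+\mathbf{c}^T\mathbf{x}\\
&\text{s.t. } A\mathbf{x}\le \mathbf{b},
\end{aligned}
\tag{1}
$$

where the data are rational and $Q$ is symmetric, negative semidefinite and of rank one. We keep their name QP1NE for it. The decision version asks whether some feasible point has objective value at most a given rational number. Their theorem is that QP1NE is NP-hard. The decision version of quadratic programming with rational data is in NP [13], so that of QP1NE is NP-complete.

The proof in [10] expands the square of a weighted sum over the unit cube and replaces each product $x_ix_j$ by a new, linearly constrained variable. A perturbation argument shows that the minimizers are half-integral, and a further estimate excludes the value $1/2$. Matsui [8] reworked this construction in order to treat products of two linear functions.

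The simplest earlier argument known to us is due to Chen and Xia [2, Lemma 1], who need only one new variable for each product $x_i\sum_{j<i}4^{j-1}x_j$. They check that the replacement is exact at binary points, bound its error elsewhere by a multiple of $x_i(1-x_i)$, and absorb this error in the diagonal terms of the square. Adding a subset sum equation then gives the theorem. They also obtain hardness over the simplex and the box for indefinite objectives with one negative eigenvalue, which we do not reprove.

In this paper no product is replaced, so there is no error to bound and no analysis of fractional points. We choose the polytope so that the usual complementarity penalty already has the form required in (1). The proof consists of summing a geometric series and expanding a square. The only outside result it uses is the NP-completeness of satisfiability [4].

The ingredients have a history. The polytope is a form of the cube of Klee and Minty [6]. Its constraint matrix, with ones on the diagonal and twos below, is the one used by Murty [9] to show that complementary pivot methods can take exponential time. Our identity expresses the familiar fact that the symmetric part of this matrix is the all-ones matrix. Gärtner, Helbling, Ota and Takahashi [5] showed that all vertices of a Klee–Minty cube can appear on one planar projection. Closest to our geometry is the work of Bach, Disser, Huiberts and Mosis [1], who constructed deformed cubes whose vertices project onto a parabola and used them to prove lower bounds for the active-set method. Encoding a binary choice by a complementary pair of variables is standard; see [3], [11]. Our contribution is to combine these ideas into a proof of the theorem of [10].

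## 2. Main Construction

This section describes the part of the quadratic program that depends only on a positive integer $n$. The Boolean formula enters in Section 3.

There are $2n$ variables, $x_1,\dots,x_n$ and $y_1,\dots,y_n$. With the abbreviations

$$
w=x_1+x_2+\cdots+x_n,\qquad z=3x_1+3^2x_2+\cdots+3^nx_n,
$$

the objective is

$$
\text{minimize } z-w^2. \tag{2}
$$

Its Hessian is $-2\mathbf{a}\mathbf{a}^T$, where $\mathbf{a}$ has ones in the $x$-coordinates and zeros in the $y$-coordinates. This matrix is negative semidefinite of rank one, as (1) requires. The constraints are, for $i=1,\dots,n$,

$$
x_i\ge 0,\qquad y_i\ge 0, \tag{3}
$$

$$
x_i+y_i=3^i-2(x_1+\cdots+x_{i-1}). \tag{4}
$$

Call a point *complementary* if $x_iy_i=0$ for every $i$. We first show that the nonzero member of each pair can be prescribed freely, and then that the complementary feasible points are exactly the minimizers.

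LEMMA 1. *Select one variable from each pair $\{x_i,y_i\}$. Then (3) and (4) have a solution in which the selected variables are at least 1 and all the others are 0.*

*Proof.* For $i=1,\dots,n$ in turn, set the selected variable equal to the right-hand side of (4) and its partner equal to 0. Inductively, $0\le x_j\le 3^j$ for $j<i$. The $i$th right-hand side is therefore at most $3^i$ and at least

$$
3^i-2(3+3^2+\cdots+3^{i-1})=3 .
$$

This continues the induction and proves the lemma. □

THEOREM 1. *At every solution of (3) and (4) we have $z-w^2\ge 0$, with equality if and only if the solution is complementary.*

*Proof.* Multiply (4) by $x_i$ and sum over $i$. This gives

$$
\sum_{i=1}^n x_iy_i=\sum_{i=1}^n 3^ix_i-\sum_{i=1}^n x_i^2-2\sum_{j<i}x_ix_j=z-w^2. \tag{5}
$$

By (3), every term on the left is nonnegative. □

As an illustration, take $n=2$. The four selections in Lemma 1 give $(x_1,x_2)=(0,0)$, $(3,0)$, $(3,3)$ and $(0,9)$. The corresponding pairs $(w,z)$ are $(0,0)$, $(3,9)$, $(6,36)$ and $(9,81)$, which lie on the parabola $z=w^2$. Every other feasible point projects strictly above it.

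## 3. Transforming SAT to QP1NE

An instance of SAT is a list of $m$ clauses in Boolean variables $u_1,\dots,u_n$, each clause being a nonempty set of literals $u_i$ or $\bar u_i$. It is NP-complete to decide whether some truth assignment makes at least one literal of every clause true [4].

Let $x_i$ stand for the literal $u_i$, and $y_i$ for the literal $\bar u_i$. For each clause $C$, add to the program of Section 2 the constraint

$$
\sum_{i:\,u_i\in C}x_i+\sum_{i:\,\bar u_i\in C}y_i\ \ge\ 1. \tag{6}
$$

THEOREM 2. *The formula is satisfiable if and only if some solution of (3), (4) and (6) has $z-w^2\le 0$. Consequently QP1NE is NP-hard.*

*Proof.* Given a satisfying assignment, select the variables that stand for true literals and apply Lemma 1. The resulting point satisfies (6), because every clause contains a true literal. It is complementary, so $z-w^2=0$ by Theorem 1.

Conversely, a solution with $z-w^2\le0$ is complementary by Theorem 1. Make $u_i$ true exactly when $x_i>0$. Since $y_i>0$ forces $x_i=0$, every positive variable stands for a true literal. By (6), every clause contains such a literal.

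The program has $2n$ variables and $3n+m$ constraints, and its data are integers of $O(n)$ bits. It can therefore be written down in polynomial time. □

This completes the proof of the theorem of Pardalos and Vavasis. The rest of the section gives some by-products.

The feasible region is always a nonempty polytope. Indeed, (3) and (4) give $0\le x_i,y_i\le 3^i$, and the point $x_i=1$, $y_i=3^i-2i+1$ satisfies every constraint. Thus the minimum is attained, and it is zero for satisfiable formulas and positive for the others. If $w$ and $z$ are treated as two more variables, with their definitions as constraints, the objective has exactly the form used in [10].

Large coefficients can be removed by the standard device of generating powers with a chain of equations; compare [12, Remark 2]. The device is not special to our construction.

COROLLARY 1. *The decision version of QP1NE is NP-hard even when the threshold is 0 and all entries of $Q$, $\mathbf{c}$, $A$ and $\mathbf{b}$ are integers of absolute value at most 3. In particular, it is strongly NP-hard.*

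*Proof.* Add variables $t_0,\dots,t_n$ and $z_1,\dots,z_{n+1}$ subject to

$$
t_0=1,\qquad z_{n+1}=0,\qquad t_i=3t_{i-1},\qquad z_i=3x_i+3z_{i+1}\quad(1\le i\le n).
$$

These equations determine the new variables, and they give $t_i=3^i$ and $z_1=z$. Replace $3^i$ by $t_i$ in (4), and $z$ by $z_1$ in (2). The new program is equivalent to the old one and has data of the stated size. □

Pardalos and Vavasis ended their paper by conjecturing that minimizing a product of two linear functions is NP-hard. Matsui [8] proved the conjecture. It also follows from Theorem 2 by a change of variables.

COROLLARY 2 (Matsui). *Given a rational polytope described by linear constraints, and two nonparallel rational linear functions that are positive on it, it is NP-hard to decide whether their product is at most 1 somewhere on the polytope.*

*Proof.* Add to the formula a new variable and a clause consisting of that variable alone, and let $n$ now count this variable too. Satisfiability is unaffected, and $w\ge1$ on the polytope $P$ defined by (3), (4) and (6).

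Define a polyhedron $P'$ in variables $(\mathbf{x}',\mathbf{y}',t)$ as follows. Write (3), (4) and (6) for $(\mathbf{x}',\mathbf{y}')$, multiply each constant term by $t$, and add the equation $x_1'+\cdots+x_n'=1$. On $P'$ we have

$$
3^nt=x_n'+y_n'+2(x_1'+\cdots+x_{n-1}')\ge1
\qquad\text{and}\qquad
z':=\sum_{i=1}^n3^ix_i'\ge3 ,
$$

so the nonparallel linear functions $t$ and $z'$ are positive there. The map $(\mathbf{x},\mathbf{y})\mapsto(\mathbf{x}/w,\mathbf{y}/w,1/w)$ is thus a bijection from $P$ to $P'$, with inverse $(\mathbf{x}',\mathbf{y}',t)\mapsto(\mathbf{x}'/t,\mathbf{y}'/t)$. In particular, $P'$ is bounded. Under this map $tz'=z/w^2$, which is at most 1 exactly when $z-w^2\le0$. Now apply Theorem 2. □

## 4. Conclusion

On the ordinary cube, where $y_i=1-x_i$, the penalty $\sum x_iy_i$ has $n$ concave directions. On the deformed cube (3), (4), identity (5) shows that the same penalty has only one, while Lemma 1 shows that all $2^n$ binary choices remain available. This is all that is needed to make QP1NE NP-hard.

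Our results concern exact minimization under general linear constraints. Chen and Xia [2] ask whether quadratic programming with one negative eigenvalue is strongly NP-hard when the feasible region is the standard simplex. Corollary 1 uses additional constraints and does not settle that question.
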